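# Minimax rate of optimal transport plans in data recoding

Claude

*Autonomous unpublished manuscript*

## Abstract

When two databases record the same outcome on different scales, one scale can be predicted from the other by transporting the joint distribution of covariates and outcomes. Garès and Omer [7] proved that the empirical solutions of this model are consistent. In this article, we determine how many subjects the estimation requires. Suppose that the covariates take $K$ values, the two scales have $m\le M$ modalities, and each database contains $n$ subjects. Set $r_n=\sqrt{K(M+m^3)/n}$.

If the cost is known and the covariates have the same law in both databases, the expected $\ell^1$ Hausdorff distance between the empirical and true solution sets is at most $10r_n$. Conversely, there is a cost for which the worst-case risk of every estimator is at least a universal constant times $\min(1,r_n)$. No logarithmic factor separates the two bounds.

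If the cost is estimated as in [7], the upper bound holds for the one-sided deviation, up to an exponentially small term that depends on a gap in the cost and on the rarest modality. For $K\ge 4m$ and a suitable distance between covariates, the lower bound also persists, on a class where these two quantities are only polynomially small.

**Keywords.** Variable recoding; Optimal transportation; Statistical matching; Minimax rate; Random linear programs; Network flows.

## 1 Introduction

Merging two surveys often requires translating a categorical outcome from one encoding to another. A database $A$ contains covariates $X$ and an outcome $Y$. A database $B$ contains the same covariates and an outcome $Z$, for other subjects. The two outcomes are never seen together, so a model is needed to link them. Garès et al. [6] obtained this link from optimal transportation (OT). Garès and Omer [7] then introduced the method JOINT, which transports the law of $(X,Y)$ to that of $(X,Z)$.

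Theorem 1 of [7] states that, almost surely, the empirical optimal value converges to the true one and the empirical solutions approach the set of true solutions. It gives no rate. It therefore leaves open how large the databases must be, and whether another estimator could work with fewer subjects.

Our main contribution is an answer to both questions. Let $K$ be the number of covariate values, and $m\le M$ the numbers of modalities of the two outcomes. For a known cost and equally distributed covariates, we prove that the minimax $\ell^1$ risk, in the worst case over costs, is of exact order

$$\min(1,r_n),\qquad r_n=\sqrt{\frac{K(M+m^3)}{n}},$$

and that JOINT attains it (Theorems 1 and 2). Hence a small accuracy $\varepsilon$ takes $\Theta(K(M+m^3)/\varepsilon^2)$ subjects. For $K=1$, this is the basic problem of estimating an OT plan between two finite distributions. On $m$ points, the plan takes $\Theta(m^3/\varepsilon^2)$ samples, whereas the marginals take $\Theta(m/\varepsilon^2)$.

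We also treat the estimated cost of [7]. The upper bound then has an additional term, which cannot be dropped in general. When $K\ge4m$, we exhibit a distance and a class of laws for which the same rate is minimax. This holds for every $n$ if $M=m$, and beyond an explicit sample size otherwise (Theorem 3). The constant in our lower bounds is universal but extremely small, so these bounds identify the order of the risk and are not meant for numerical use.

Section 2 fixes the model, and Section 3 reviews earlier results. The upper bound is proved in Section 4. Section 5 constructs a transportation problem whose solution is hard to estimate, and Section 6 derives the lower bounds from it.

## 2 Setting and notations

### 2.1 Statement of the transportation model

The databases are independent samples of size $n$ from $(X^A,Y^A)$ and $(X^B,Z^B)$. The variables take values in finite sets $\mathcal X,\mathcal Y,\mathcal Z$, with

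$$K=|\mathcal X|,\qquad m=\min(|\mathcal Y|,|\mathcal Z|)\ge2,\qquad M=\max(|\mathcal Y|,|\mathcal Z|).$$

We call each $x\in\mathcal X$ a stratum, and assume that $p_x=\mathbb P(X^A=x)$ and $p'_x=\mathbb P(X^B=x)$ are positive. As in [7], the laws $a^x$ of $Y$ and $b^x$ of $Z$ given $X=x$ are common to the two populations.

For probability vectors $a$ on $\mathcal Y$ and $b$ on $\mathcal Z$, let $S_c(a,b)$ be the set of plans with marginals $a,b$ that minimize $\langle c,\gamma\rangle$. Rows are indexed by $\mathcal Y$ and columns by $\mathcal Z$. The linear program of [7] separates over the strata. Its solution set is

$$S^*=\{\gamma:\ \gamma_{x,\cdot,\cdot}\in p_xS_c(a^x,b^x)\ \text{ for all }x\},$$

and its value is denoted by $v^*$.

### 2.2 Estimators and measures of error

Let $\hat p_x$, $\hat a^x$, $\hat b^x$ be the empirical versions of $p_x$, $a^x$, $b^x$. A conditional law with no observation is estimated by an arbitrary probability vector. JOINT returns an element of

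$$\hat S_n=\{\gamma:\ \gamma_{x,\cdot,\cdot}\in\hat p_xS_{\hat c_n}(\hat a^x,\hat b^x)\ \text{ for all }x\},$$

with value $\hat v_n$. We consider two settings.

* **Known cost.** The matrix $c$ is given, and $\hat c_n=c$.
* **Estimated cost** [7]. A distance $d$ on $\mathcal X$, with diameter $\bar d$, is given, and
$$c_{yz}=\mathbb E[d(X^A,X^B)\mid Y^A=y,\ Z^B=z].$$
The entry $\hat c_{n,y,z}$ is the average of $d(X_i,X_j)$ over the pairs $(i,j)\in A\times B$ with $Y_i=y$ and $Z_j=z$, or zero if there is no such pair. Here we assume that the smallest of the probabilities $\mathbb P(Y^A=y)$ and $\mathbb P(Z^B=z)$, denoted by $\pi$, is positive.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm. The deviation and the Hausdorff distance between two sets are

$$\mathbb D(S,S')=\sup_{\gamma\in S}\inf_{\gamma'\in S'}\|\gamma-\gamma'\|,\qquad \mathbb H(S,S')=\max\{\mathbb D(S,S'),\mathbb D(S',S)\}.$$

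The risk of an estimator $\tilde\gamma$ is $\mathbb E\,\mathbb D(\{\tilde\gamma\},S^*)$. The overlap of the covariates is measured by

$$\kappa=\sum_x\frac{p_x}{\sqrt{\min(p_x,p'_x)}}.$$

If $p\le\rho p'$, then $\kappa\le\sqrt{\rho K}$. In particular, $\kappa\le\sqrt K$ when $p=p'$.

A *cycle* is a matrix $\chi$ whose entries alternate between $+1$ and $-1$ along a simple cycle of the complete bipartite graph on $\mathcal Y$ and $\mathcal Z$, and vanish elsewhere. It is *admissible* if it is supported in $\operatorname{supp}a^x\times\operatorname{supp}b^x$ for some $x$. The *gap* is

$$\Delta=\min\left\{\frac{|\langle c,\chi\rangle|}{\|\chi\|}:\ \chi\text{ admissible},\ \langle c,\chi\rangle\ne0\right\},$$

with $\min\emptyset=+\infty$. It is always positive, even when the solution is not unique.

## 3 State of the art on the estimation of transportation plans

For a fixed linear program with a random right-hand side, Klatt, Munk and Zemel [13] obtained limit laws for the solutions and the rate $O_{\mathbb P}(n^{-1/2})$ in Hausdorff distance. Liu, Bunea and Niles-Weed [14] added limit laws for the whole solution set. Hundrieser et al. [10] studied limit laws of the optimal value under an estimated cost. These results are asymptotic, and do not quantify the effect of the size of the program.

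The closest work is by Hundrieser, Heinemann, Klatt, Struleva and Munk [9, Section 3]. For a known cost, they prove that the set of optimal plans is Lipschitz in the marginals, with a constant proportional to the number of points. For $K=1$, this gives an error of order $\sqrt{M^3/n}$. They leave the sharp dependence on the number of points for future work.

Theorem 2 shows that this order cannot be improved by any estimator when $m=M$. Theorem 1 improves it to $\sqrt{(M+m^3)/n}$ when $m<M$, and Theorem 2 shows that this is again optimal. The improvement is an analogue, for plans, of the adaptation of OT values to the simpler marginal [11].

Lower bounds for nonsmooth functionals are usually obtained by matching moments. For the $\ell^1$ distance, this reveals a true logarithmic gain over the plug-in estimator [12]. The lower bound of [16] for Wasserstein distances, which is based on that problem, falls short of the plug-in rate by a logarithmic factor.

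To avoid such a loss, we hide a bit in the marginals by repeated secret sharing [17], and let the transportation problem decode it. Several ingredients are classical. The link between secret sharing and approximation by polynomials is developed in [3], and that between comparator circuits and matchings in [15]. The representation of a symbol by all the sets that contain it is the long code of [2]. What we need in addition is a decoder of linear size that keeps a constant fraction of the signal through an unbounded number of rounds of sharing.

## 4 Convergence rate of the optimal transport estimator

### 4.1 Perturbation of the marginals

In this subsection the cost is fixed, and we write $S=S_c$. By symmetry, we assume $|\mathcal Y|=m$. The first lemma is a standard consequence of flow decomposition [1, Section 3.5]; compare [9, Theorem 3.4].

**Lemma 1.** *For all probability vectors $a,a',b$, we have $\mathbb H(S(a,b),S(a',b))\le(m-1)\|a-a'\|$.*

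*Proof.* Let $\gamma'\in S(a',b)$, and let $\gamma$ be a nearest point of $S(a,b)$. Decompose $\gamma'-\gamma$ into simple paths and cycles whose signs agree with those of $\gamma'-\gamma$.

Suppose that a cycle $\chi$ occurs. For small $t>0$, the plans $\gamma+t\chi$ and $\gamma'-t\chi$ are feasible for their respective problems, so $\langle c,\chi\rangle=0$. Then $\gamma+t\chi$ is optimal and closer to $\gamma'$, a contradiction.

Hence only paths occur. They join two rows, have at most $2(m-1)$ edges, and have total weight $\|a-a'\|/2$. This bounds one deviation, and the other is symmetric. □

Applying the same argument to the columns would multiply $\|b-b'\|$ by $m$. The next result avoids this product.

**Proposition 1.** *For all $a,b$, there are a stochastic kernel $Q(y\mid z)$ with $Qb=a$ and functions $g_T:\mathcal Z\to[0,1]$, $T\subset\mathcal Y$, such that for all $a',b'$,*

$$\mathbb H(S(a',b'),S(a,b))\le2\|b'-b\|+(m-1)\|a'-Qb'\|+2(m-1)\max_T|\langle g_T,b'-b\rangle|.\tag{1}$$

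*Proof.* Take an optimal dual solution for $(a,b)$, with column variables as large as feasibility allows. Let $G$ be the set of tight cells, so that each $G_z=\{y:(y,z)\in G\}$ is nonempty. Write an optimal plan as $Q(y\mid z)b_z$, with $Q(\cdot\mid z)$ supported in $G_z$ for every $z$. For any probability vector $\beta$, the plan $Q(y\mid z)\beta_z$ is supported in $G$. By complementary slackness, $S(Q\beta,\beta)$ is the set of all plans supported in $G$ with marginals $Q\beta,\beta$.

Define

$$g_T(z)=\mathbb 1_{\{G_z\cap T\ne\emptyset\}}-Q(T\mid z)\in[0,1].$$

By Lemma 1, it is enough to prove that for all probability vectors $\beta,\beta'$,

$$\mathbb D(S(Q\beta',\beta'),S(Q\beta,\beta))\le2\|\beta'-\beta\|+2(m-1)\max_T|\langle g_T,\beta'-\beta\rangle|.\tag{2}$$

Write an element of $S(Q\beta',\beta')$ as $Q'(y\mid z)\beta'_z$, with $Q'$ supported in $G$. First replace it by $Q'(y\mid z)\beta_z$, which is at distance $\|\beta'-\beta\|$. Then move mass inside each column $z$, between rows of $G_z$, so that the row sums become $Q\beta$. This is feasible, and the result lies in $S(Q\beta,\beta)$.

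Charge 2 per unit moved, so that the price bounds the $\ell^1$ displacement. By linear programming duality, the least price is the maximum over $\alpha\in\mathbb R^{\mathcal Y}$ of

$$\Psi(\alpha)=\langle\alpha,Q\beta\rangle-\langle\psi,\beta\rangle,$$

where

$$\psi_z=\sum_yQ'(y\mid z)\max(\alpha_y,\alpha_z^*-2),\qquad\alpha_z^*=\max_{y\in G_z}\alpha_y.$$

Suppose that two consecutive values of $\alpha$ differ by $2+t$ with $t>0$, and let $T$ be the set of rows above this jump. Lowering $\alpha$ by $t$ on $T$ lowers $\psi_z$ by $t$ if $G_z$ meets $T$, and leaves it unchanged otherwise. Thus $\Psi$ changes by $t\langle g_T,\beta\rangle\ge0$. Since $\Psi$ is also invariant under the addition of constants, we may assume $0\le\alpha\le2(m-1)$.

We have $\langle\psi,\beta'\rangle\ge\sum_{y,z}Q'(y\mid z)\beta'_z\alpha_y=\langle\alpha,Q\beta'\rangle$. Moreover, $|\psi_z-\alpha_z^*+1|\le1$ and $\beta'-\beta$ sums to zero. Therefore

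$$\Psi(\alpha)\le\langle\psi-Q^{\top}\alpha,\beta'-\beta\rangle\le\|\beta'-\beta\|+\langle\alpha^*-Q^{\top}\alpha,\beta'-\beta\rangle.$$

Finally, $\alpha^*-Q^{\top}\alpha=\int_0^{2(m-1)}g_{\{\alpha>t\}}\,dt$, which gives (2). □

### 4.2 Finite-sample bound

**Theorem 1.** *Let $n\ge1$. With a known cost,*

$$\mathbb E\,\mathbb H(\hat S_n,S^*)\le10\kappa\sqrt{\frac{M+m^3}{n}}.\tag{3}$$

*With the estimated cost,*

$$\mathbb E\,\mathbb D(\hat S_n,S^*)\le10\kappa\sqrt{\frac{M+m^3}{n}}+8mM\exp\left(-\frac{n\pi\Delta^2}{\bar d^{\,2}}\right),\tag{4}$$

*where the last term is zero if $\Delta=+\infty$. In both settings, for each fixed law, $\mathbb D(\hat S_n,S^*)$ and $|\hat v_n-v^*|$ are almost surely $O(\sqrt{\log\log n/n})$.*

*Proof.* Let $n_x,n'_x$ be the numbers of subjects of stratum $x$ in the two databases, and $\ell_x=\min(n_x,n'_x)$. Set

$$\varepsilon_x=\mathbb H(S_c(\hat a^x,\hat b^x),S_c(a^x,b^x))\quad\text{if }\ell_x\ge1,\qquad\varepsilon_x=2\quad\text{otherwise}.$$

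With a known cost, $\mathbb H(\hat S_n,S^*)$ is at most

$$\mathcal E_n=\|\hat p-p\|+\sum_xp_x\varepsilon_x.$$

Condition on the counts, with $\ell_x\ge1$, and apply (1). The two outcomes play symmetric roles inside a stratum, so we may take $|\mathcal Y|=m$. An average of $\ell$ i.i.d. random probability vectors in $\mathbb R^k$ has expected $\ell^1$ error at most $\sqrt{k/\ell}$, because the variance of each coordinate is at most its mean divided by $\ell$. This applies to $\hat b^x$ with $k=M$. It also applies with $k=m$ to $\hat a^x$ and $Q\hat b^x$, which both have mean $a^x$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\max_T|\langle g_T,\hat b^x-b^x\rangle|\le\sqrt{\frac{(m+1)\log2}{2\ell_x}}\le\sqrt{\frac m{\ell_x}}.$$

Hence the conditional mean of $\varepsilon_x$ is at most $\Gamma/\sqrt{\max(1,\ell_x)}$, where $\Gamma=2\sqrt M+4m^{3/2}$. This also holds if $\ell_x=0$.

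The binomial count $n_x$ satisfies $\mathbb E[1/\max(1,n_x)]\le2\mathbb E[1/(1+n_x)]\le2/(np_x)$, and likewise for $n'_x$. By Jensen's inequality,

$$\mathbb E\varepsilon_x\le\frac{2\Gamma}{\sqrt{n\min(p_x,p'_x)}}.$$

Since $\mathbb E\|\hat p-p\|\le\kappa/\sqrt n$, we obtain

$$\mathbb E\mathcal E_n\le\frac{(2\Gamma+1)\kappa}{\sqrt n}\le\frac{(5\sqrt M+8m^{3/2})\kappa}{\sqrt n}.$$

The Cauchy–Schwarz inequality yields (3).

For (4), suppose that $\|\hat c_n-c\|_\infty<\Delta$ and $\ell_x\ge1$. A plan with marginals $\hat a^x,\hat b^x$ that is not optimal for $c$ can be improved along an admissible cycle $\chi$. Then $\langle c,\chi\rangle\le-\Delta\|\chi\|$, so $\langle\hat c_n,\chi\rangle<0$, and the plan is not optimal for $\hat c_n$ either. Thus $\mathbb D(\hat S_n,S^*)\le\mathcal E_n$ on the event $\{\|\hat c_n-c\|_\infty<\Delta\}$. Outside this event, the deviation is at most 2.

If $\Delta$ is finite, then $\tau=\Delta/\bar d\le1/2$. Let $n_y,n_z$ be the numbers of occurrences of $y$ in $A$ and of $z$ in $B$. Given the outcomes, $\hat c_{n,y,z}$ is a two-sample U-statistic with mean $c_{yz}$ and kernel in $[0,\bar d]$, provided both numbers are positive. By [8, Section 5b], the conditional probability that $|\hat c_{n,y,z}-c_{yz}|\ge\Delta$ is at most $2e^{-2\tau^2\min(n_y,n_z)}$. This bound is trivial if one of the numbers is zero. Moreover,

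$$\mathbb Ee^{-2\tau^2n_y}\le\exp\big(-n\pi(1-e^{-2\tau^2})\big)\le e^{-n\pi\tau^2},$$

and the same holds for $n_z$. A union bound gives $\mathbb P(\|\hat c_n-c\|_\infty\ge\Delta)\le4mMe^{-n\pi\tau^2}$, and (4) follows.

Finally, $\hat p$, $\hat a^x$, $\hat b^x$ and $\hat c_n$ are smooth functions of the empirical frequencies near their limits. By the law of the iterated logarithm, their errors are almost surely $O(\sqrt{\log\log n/n})$. The last claim follows from (1) and from $|\hat v_n-v^*|\le\|\hat c_n-c\|_\infty+\|c\|_\infty\mathbb D(\hat S_n,S^*)$. □

**Remark 1.** Without a condition on the gap, no estimator is uniformly consistent for the estimated cost. Take two equally likely strata at distance 1, with

$$a^1=(\tfrac12+t,\tfrac12-t),\quad a^2=(\tfrac12-t,\tfrac12+t),\quad b^1=(\tfrac34,\tfrac14),\quad b^2=(\tfrac14,\tfrac34).$$

Then $c_{11}+c_{22}-c_{12}-c_{21}=-2t$. As $t\to0^+$ and $t\to0^-$, the laws of the data merge, while the unique solutions tend to two points at distance 1. The worst-case risk is thus at least $1/2$ for every $n$.

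## 5 Construction of a problem that is hard to estimate

We build a network with $O(N)$ arcs. Its inputs hide one bit from a noisy observer. Yet this bit changes the optimal flow by at least $N/4$ on each of $N$ arcs.

### 5.1 Recursive sharing of a symbol

Set $q_0=2$ and $q_j=(j+1)^2$ for $j\ge1$. Let $\Sigma_j=\{1,\dots,q_j\}$, with addition modulo $q_j$, and

$$k_j=q_j^{\,q_{j+1}},\qquad L_j=k_0\cdots k_{j-1},\qquad L_0=1.$$

Consider rooted trees in which a vertex $t$ of height $j+1$ has one child $t_I$ for each of the $k_j$ maps $I:\Sigma_{j+1}\to\Sigma_j$. A tree of height $j$ has $L_j$ leaves.

Each vertex of height $j$ carries a symbol of $\Sigma_j$, generated from the root downwards. A vertex $t$ of height $j+1$ with symbol $s$ draws an independent uniform shift $r\in\Sigma_j$, and gives the symbol

$$I(s)+r$$

to its child $t_I$. The symbol of any single child is uniform, whatever $s$ is.

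Since $\log k_i=O(i^2\log i)$, we can define the positive numbers

$$\delta_j=\exp\Big(-2^j\Big(1+\sum_{i\ge j}2^{-i}\log k_i\Big)\Big).$$

They satisfy $\delta_{j+1}=k_j^2\delta_j^2$ and $\delta_j\le e^{-2^j}$.

**Lemma 2.** *Suppose that, given the symbols, the leaves emit independent observations, with law $P_s$ for a leaf with symbol $s$. Assume $\mathrm{TV}(P_1,P_2)\le\delta_0$. Then, in a tree of height $j$, the laws of the observations under any two root symbols are within total variation $\delta_j$.*

*Proof.* We show by induction that the law under root symbol $s$ has the form $(1-\delta_j)R^j+\delta_jR^j_s$, where $R^j$ and $R^j_s$ are probability measures and $R^j$ does not depend on $s$. For $j=0$, this is the hypothesis.

At height $j+1$, mark each child independently with probability $\delta_j$. An unmarked child emits from $R^j$, and a marked child with symbol $s'$ emits from $R^j_{s'}$. The event that at most one child is marked has a probability that does not depend on $s$ and is at least $1-k_j^2\delta_j^2$. On this event, the law of the observations does not depend on $s$, because a single symbol is uniform. This gives the decomposition at height $j+1$. □

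We now fix the sizes. Let

$$D=\lceil\log_2\log(4m)\rceil,\qquad\Lambda=q_D^{\,q_1+\dots+q_D}.$$

Then $L_D\le\Lambda$ and $\log\Lambda=O(D^3\log D)=o(\log m)$. So there is a universal $m_0$ such that

$$m^{1/4}\ge40000\,\Lambda\quad\text{for all }m\ge m_0.\tag{5}$$

In the rest of this section, $m\ge m_0$. Let $N$ be the largest multiple of $L_D$ such that $34N<m$. By (5), $N\ge m/35$.

We use a forest of $N/L_D$ trees of height $D$, with independent shifts. All the roots carry the same symbol $\omega\in\{1,2\}$. Under the hypothesis of Lemma 2, the observations of the whole forest for $\omega=1$ and $\omega=2$ are within total variation

$$m\,\delta_D\le1/4.\tag{6}$$

### 5.2 Decoding by a network of linear size

We define weights on the subsets of each $\Sigma_j$. Let $w_0(U)=1$ if $|U|=1$, and $w_0(U)=0$ otherwise. For $V\subset\Sigma_{j+1}$, let

$$w_{j+1}(V)=\sum_{U\subset\Sigma_j}w_j(U)\,|U|^{|V|}\,(q_j-|U|)^{q_{j+1}-|V|},\tag{7}$$

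with $0^0=1$. By the binomial theorem, $\sum_Uw_j(U)=2L_j$.

The network has three parts.

**Ports.** There is a node $(t,U)$ for each vertex $t$ of height $j$ and each $U\subset\Sigma_j$ with $w_j(U)>0$. The $2N$ ports of the leaves are the *inputs*.

**Sorting nodes.** Fix a vertex $t$ of height $j+1$ and a set $U\subset\Sigma_j$ with $w_j(U)>0$. Create arcs $e(i,I)$ of capacity $w_j(U)$, for $0\le i\le q_{j+1}$ and $I:\Sigma_{j+1}\to\Sigma_j$. They are connected as follows.

* The arc $e(0,I)$ leaves the port $(t_I,U)$.
* For $1\le i\le q_{j+1}$, a *line in direction $i$* is a set of $q_j$ maps that agree outside $i$. Each such line has one sorting node. This node is the head of $e(i-1,I)$ and the tail of $e(i,I)$ for all $I$ in the line. Its outgoing arcs are ranked by increasing $I(i)$.
* The arc $e(q_{j+1},I)$ enters the port $(t,V)$, where $V=\{i:I(i)\le|U|\}$.

By (7), the total capacity entering $(t,V)$ is $w_{j+1}(V)$.

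**Final path.** Add a directed path of $N$ arcs of capacity $2N$, ending at a sink $o$. Each root port $(t,V)$ has one outgoing arc, of capacity $w_D(V)$. It leads to the start of the path if $1\in V$, and directly to $o$ otherwise.

The network is acyclic. Write $u_e$ for the capacity of arc $e$, and $u^-(v)$ for the total capacity entering node $v$. We have $u_e\le2N$ and $u^-(v)\le4N$. Each input has outgoing capacity 1, and every other node $v\ne o$ has outgoing capacity at least $u^-(v)$.

A *supply* is a vector $\theta$ with entries in $[0,1]$, indexed by the inputs, with total $N$. Its *greedy flow* is obtained by visiting the nodes in topological order. Each node sends on what it receives, filling its outgoing arcs by rank. The supply *generated by the forest* puts one unit on $(t,\{s\})$ for each leaf $t$ with symbol $s$.

**Lemma 3.** *The network has at most $32N$ arcs. For a supply generated by the forest, the greedy flow on every arc of the final path equals a number $F(\omega)$ that does not depend on the shifts, and $F(1)-F(2)\ge N/4$.*

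*Proof.* There are $N/L_j$ vertices of height $j$. Each of them accounts for at most $2^{q_j}(q_{j+1}+1)$ arcs. Including the final path, the number of arcs is at most

$$N+N\sum_{j\ge0}\frac{2^{q_j}(q_{j+1}+1)}{L_j}.$$

The terms $j=0$ and $j=1$ equal 20 and 10. For $j\ge2$ we have $L_j\ge k_{j-1}\ge4^{q_j}$, so the remaining terms sum to less than 1.

We claim that, if $t$ has height $j$ and symbol $s$, the port $(t,U)$ receives $w_j(U)\mathbb 1_{\{s\in U\}}$. This is true for the leaves. Let $t$ have height $j+1$, symbol $s$ and shift $r$, and fix $U$. By induction, $e(0,I)$ is full if $I(s)+r\in U$, and empty otherwise. This pattern depends on $I$ only through $I(s)$.

On a line in a direction $i\ne s$, the arcs of such a pattern are all full or all empty, so sorting changes nothing. On a line in direction $s$, exactly $|U|$ arcs are full. After sorting, the full arcs are those with $I(s)\le|U|$, and this pattern again depends only on $I(s)$. Hence the last arc indexed by $I$ is full exactly when $s\in\{i:I(i)\le|U|\}$. This proves the claim.

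It follows that $F(\omega)=(N/L_D)\sum_{V\ni1}w_D(V)\mathbb 1_{\{\omega\in V\}}$. To evaluate the difference, draw $U_j$ with law $w_j/(2L_j)$, and set

$$\xi_j=|U_j|/q_j,\qquad H_j=\mathbb E[\xi_j(1-\xi_j)].$$

By (7), $U_{j+1}$ can be drawn by keeping each element of $\Sigma_{j+1}$ independently with probability $\xi_j$. As in the Wright–Fisher model, this gives $H_{j+1}=(1-1/q_{j+1})H_j$. Since $H_0=1/4$ and $\prod_{j\ge1}(1-1/q_j)=1/2$, we have $H_j\ge1/8$ for all $j$. Therefore

$$F(1)-F(2)=2N\,\mathbb P(1\in U_D,\ 2\notin U_D)=2NH_{D-1}\ge N/4.\qquad\square$$

### 5.3 Formulation as a transportation problem

We adapt the classical reduction of a capacitated flow problem to a transportation problem [1, Section 2.4]. The rows are the nodes. The columns are the arcs, together with one column $v^\circ$ for each input $v$. Every node other than $o$ has an outgoing arc, so there are at most $32N+1$ rows and $34N$ columns. We place them in subsets $\mathcal Y_0\subsetneq\mathcal Y$ and $\mathcal Z_0\subsetneq\mathcal Z$ of size $34N$.

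For $0<h\le1/(128N^2)$, set

$$\nu=\frac{1-h\sum_eu_e}{2N}\in\left[\frac1{4N},\frac1{2N}\right].$$

For a supply $\theta$, define $b_e=hu_e$, $b_{v^\circ}=\nu$, and

$$a(\theta)_v=\begin{cases}\nu+h\theta_v&\text{if }v\text{ is an input},\\ h(u^-(o)-N)&\text{if }v=o,\\ h\,u^-(v)&\text{otherwise}.\end{cases}$$

All other entries are zero. Then $a(\theta)$ and $b$ are probability vectors, and their entries are at most $1/N$.

**Proposition 2.** *There is a cost $c^0$ with entries in $\{0,1,\dots,\Lambda\}$, independent of $h$ and $\theta$, such that $S_{c^0}(a(\theta),b)$ consists of a single plan $\gamma$. If $f$ is the greedy flow of $\theta$, then $\gamma_{\operatorname{tail}(e),e}=hf_e$ for every arc $e$.*

*Proof.* Let $q=q_D$, and let $\operatorname{dep}(v)$ be the largest number of sorting nodes on a path starting at $v$, counting $v$ itself. Then $q^{\operatorname{dep}(v)}\le\Lambda$. Give the arc of rank $i$ leaving a sorting node $v$ the length $\lambda_e=(i-1)q^{\operatorname{dep}(v)-1}$. Give all other arcs length zero. Define

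$$c^0_{\operatorname{tail}(e),e}=\lambda_e,\qquad c^0_{\operatorname{head}(e),e}=0,\qquad c^0_{v,v^\circ}=0,$$

and set all other entries to $\Lambda$. By conservation of flow, the plan

$$\gamma_{\operatorname{tail}(e),e}=hf_e,\qquad\gamma_{\operatorname{head}(e),e}=h(u_e-f_e),\qquad\gamma_{v,v^\circ}=\nu$$

has marginals $a(\theta)$ and $b$. We certify its optimality on the rows and columns of the network, since the others carry no mass.

At each node $v\ne o$, call *pivot* the last outgoing arc with positive flow, or the first arc if there is none. The arcs ranked before the pivot are full, and those ranked after it are empty. The pivots form a tree directed to $o$. Let $\phi(v)$ be the length of the path from $v$ to $o$ in this tree. By induction from the sink,

$$0\le\phi(v)\le q^{\operatorname{dep}(v)}-1.$$

At a sorting node $v$, the values of $\phi$ at the heads of the outgoing arcs thus differ by less than $q^{\operatorname{dep}(v)-1}$. So the reduced length

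$$\lambda_e+\phi(\operatorname{head}(e))-\phi(\operatorname{tail}(e))$$

is negative before the pivot, zero at the pivot, and positive after it.

Take the dual variable $\phi(v)$ for row $v$, the variable $-\phi(v)$ for column $v^\circ$, and

$$\min\{\lambda_e-\phi(\operatorname{tail}(e)),\,-\phi(\operatorname{head}(e))\}$$

for column $e$. The column variables are nonpositive and $\phi<\Lambda$, so the constraints of the cells of cost $\Lambda$ hold strictly. The other constraints hold by construction. In column $e$, the tight cells are the tail alone if $e$ precedes the pivot, the head alone if $e$ follows it, and both if $e$ is the pivot. In column $v^\circ$, the tight cell is $(v,v^\circ)$.

Hence $\gamma$ is supported on tight cells, and is optimal. The tight cells form the subdivided tree of pivots with pendant columns attached. A tree supports at most one plan with given marginals, so the solution is unique. □

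## 6 Optimality of the rate

### 6.1 Reduction to testing problems

For two vectors of independent Poisson variables, with means $\mu_i$ and $\mu'_i$, the Hellinger bound on total variation [18, Section 2.4] gives

$$\mathrm{TV}^2\le\sum_i\big(\sqrt{\mu_i}-\sqrt{\mu'_i}\big)^2.\tag{8}$$

We use the following form of Assouad's lemma [18, Section 2.7].

**Lemma 4.** *For each $\omega\in\{1,2\}^J$, consider a prior on laws, such that the law of one of the two databases is the same throughout. Assume the following.*

1. *There are linear maps $\Phi_i$ with $\sum_i\|\Phi_i\gamma\|\le\|\gamma\|$ for all $\gamma$. For every law in the support of prior $\omega$, the map $\Phi_i$ equals a vector $t_i(\omega_i)$ on $S^*$, and $\|t_i(1)-t_i(2)\|\ge\sigma$.*
2. *Give the other database a Poisson size with mean $2n$. The laws of its table of counts, averaged over the prior, are within total variation $1/4$ whenever $\omega$ and $\omega'$ differ in one coordinate.*

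*Then every estimator based on databases of size $n$ has risk at least $J\sigma/4$ for some law in the supports of the priors.*

*Proof.* For neighbors $\omega,\omega'$, let $\tau_\ell$ be the total variation between the averaged laws of a sample of size $\ell$. It is nondecreasing in $\ell$. The table of counts is sufficient and reveals the sample size, so the total variation in assumption 2 is the mean of $\tau_\ell$ under the Poisson law. By Cantelli's inequality, this law gives probability at least $1/2$ to $\{\ell\ge n\}$. Hence $\tau_n\le1/2$.

The loss of $\tilde\gamma$ is at least $\sum_i\|\Phi_i\tilde\gamma-t_i(\omega_i)\|$. Average over uniform $\omega$ and over the priors. Pairing neighbors in direction $i$ and using the triangle inequality, the $i$-th term has mean at least $(\sigma/2)(1-1/2)$. □

For a distance $d$ on $\mathcal X$, let $\mathcal M_d$ be the class of laws that satisfy, for the estimated cost,

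$$p=p',\qquad\pi\ge\frac1{4M},\qquad\Delta\ge\bar d\,m^{-5/4}.$$

The term $KM$ in the rate comes from the estimation of a marginal, by a standard argument.

**Lemma 5.** *For any known cost, every estimator has worst-case risk at least $\frac1{36}\min(1,\sqrt{KM/n})$ over the laws with uniform covariates. For the estimated cost, the same bound holds over $\mathcal M_d$, for every $d$.*

*Proof.* Say $|\mathcal Z|=M$, the other case being symmetric. Let $X$ be uniform, and $Y$ uniform and independent of $X$. In each stratum, form $\lfloor M/2\rfloor$ pairs of modalities of $Z$. Give each pair the probabilities $(1+t)/M$ and $(1-t)/M$, in an order chosen by one bit, where

$$t=\min\Big(\tfrac12,\sqrt{KM/(128n)}\Big).$$

A leftover modality has probability $1/M$.

Let $\Phi_i$ extract the corresponding two entries of the $(X,Z)$ marginal. Then $J\ge KM/3$ and $\sigma=4t/(KM)$. By (8), the squared total variation between neighbors is at most $8nt^2/(KM)\le1/16$. Lemma 4 gives a risk of at least $t/3$.

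For the estimated cost, $c_{yz}$ does not depend on $y$. So $\Delta=+\infty$, and these laws belong to $\mathcal M_d$. □

### 6.2 Lower bound for a known cost

**Theorem 2.** *There is a universal constant $\eta>0$ with the following property. For all $\mathcal Y,\mathcal Z$ with $m\ge2$, there is a cost matrix such that, for all $K,n\ge1$, every estimator has risk at least*

$$\eta\min(1,r_n)$$

*for some law in which $X^A$ and $X^B$ are uniform.*

*Proof.* If $m<m_0$, then $M+m^3\le(1+m_0^2)M$, and Lemma 5 suffices. Let $m\ge m_0$, take the cost $c^0$, and set

$$h=\min\left\{\frac1{128N^2},\ \delta_0\sqrt{\frac K{8nN}}\right\}.\tag{9}$$

For $\omega\in\{1,2\}^K$, draw an independent forest in each stratum $x$, with root symbol $\omega_x$. Let $\theta^x$ be the supply it generates, and set $a^x=a(\theta^x)$ and $b^x=b$. The law of database $B$ does not vary.

Give database $A$ a Poisson size with mean $2n$. Given the forests, its counts are independent Poisson variables, and only those of the inputs have varying means. In a stratum of probability $\bar p\le1/K$, the two counts of a leaf have means $2n\bar p(\nu+h)$ and $2n\bar p\nu$, in an order given by its symbol. By (8), the squared total variation between the two orders is at most

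$$2\cdot2n\bar p\,\frac{h^2}{4\nu}\le\frac{4nNh^2}{K}\le\frac{\delta_0^2}{2}.\tag{10}$$

So Lemma 2 applies. The strata are independent, and (6) gives assumption 2 of Lemma 4.

Let $\Phi_x\gamma$ list the $N$ entries $\gamma_{x,\operatorname{tail}(e),e}$, for $e$ on the final path. By Proposition 2 and Lemma 3, assumption 1 holds with $J=K$ and $\sigma=hN^2/(4K)$. The worst-case risk is thus at least

$$\frac{hN^2}{16}=\frac1{16}\min\left\{\frac1{128},\ \delta_0\sqrt{\frac{KN^3}{8n}}\right\}.$$

Since $N\ge m/35$, this is at least a universal multiple of $\min(1,\sqrt{Km^3/n})$. Taking the larger of this bound and that of Lemma 5 proves the theorem. □

Together with (3) and the trivial bound $\mathbb H\le2$, this gives the minimax rate announced in the introduction. Observe that the laws responsible for the term $m^3$ have a unique optimal plan.

### 6.3 Minimax rate for the estimated cost

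In [7], the cost is a function of the law of the data, so it cannot be chosen freely. We now realize $c^0$ as such a cost, up to an affine transformation.

**Theorem 3.** *There are universal constants $\eta,C>0$ such that the following holds for the estimated cost whenever $K\ge4m$.*

1. *For every $n\ge1$, there is a distance $d$ on $\mathcal X$ such that every estimator has worst-case risk at least $\eta\min(1,r_n)$ over $\mathcal M_d$.*
2. *If $M=m$, or if $n\ge32Mm^{5/2}\log M$, then for every distance $d$,*
$$\sup_{\mathcal M_d}\mathbb E\,\mathbb D(\hat S_n,S^*)\le C\min(1,r_n).$$

*Proof.* We start with the first claim. By Lemma 5, it is enough to obtain the order $\min(1,\sqrt{Km^3/n})$ for $m\ge m_0$. Take $h$ as in (9), and $p=p'$.

Reserve one stratum $x_y$ for each $y\in\mathcal Y_0$ and one stratum $x'_z$ for each $z\in\mathcal Z_0$, each of probability $1/(136N)$. In $x_y$, let $Y=y$ and let $Z$ be uniform outside $\mathcal Z_0$. In $x'_z$, let $Z=z$ and let $Y$ be uniform outside $\mathcal Y_0$. These strata alone ensure $\pi\ge1/(4M)$.

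The other $K'=K-68N\ge K/2$ strata are called *active*. Each has probability $\bar p=1/(2K')\le1/K$, and $Z$ has law $b$ in each of them. Group them into $J=\lfloor K'/2\rfloor$ pairs. For pair $i$, draw one forest with root symbol $\omega_i$, independently across pairs, and let $\theta$ be its supply. The law of $Y$ is $a(\theta)$ in the first stratum of the pair, and $a(\mathbf 1-\theta)$ in the second. In a leftover stratum, it is $\bar a=a(\mathbf 1/2)$. The average law of $Y$ over the active strata is then $\bar a$, whatever the forests are.

For $y\in\mathcal Y_0$ and $z\in\mathcal Z_0$, we deduce

$$\alpha_y:=\mathbb P(X^A=x_y\mid Y^A=y)=\frac1{1+68N\bar a_y}\ge\frac1{69},$$

$$\beta_z:=\mathbb P(X^B=x'_z\mid Z^B=z)=\frac1{1+68Nb_z}\ge\frac1{69}.$$

The rest of these two conditional laws is carried by the active strata, on which the second law is uniform. Hence

$$\zeta_{yz}:=\mathbb P(X^A=X^B\mid Y^A=y,Z^B=z)=\frac{(1-\alpha_y)(1-\beta_z)}{K'}.$$

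None of these numbers depends on the forests. Let $\epsilon=1/(2\cdot69^2\Lambda)$, and define

$$d(x_y,x'_z)=d(x'_z,x_y)=1+\frac{\epsilon c^0_{yz}+\zeta_{yz}}{\alpha_y\beta_z}.$$

Put all other pairs of distinct strata at distance 1. By (5), $K'\ge2m\ge2\cdot69^2$. So all nonzero values of $d$ lie in $[1,2]$, and $d$ is a distance. By construction,

$$c_{yz}=1-\zeta_{yz}+\alpha_y\beta_z\big(d(x_y,x'_z)-1\big)=1+\epsilon c^0_{yz}\qquad\text{on }\mathcal Y_0\times\mathcal Z_0.$$

Proposition 2 therefore describes the solution in every active stratum.

The reserved strata contain no admissible cycle, since one outcome is constant in each. So every admissible cycle lies in $\mathcal Y_0\times\mathcal Z_0$, has cost in $\epsilon\mathbb Z$, and has norm at most $2m$. By (5),

$$\Delta\ge\frac{\epsilon}{2m}\ge2m^{-5/4}\ge\bar d\,m^{-5/4}.$$

All these laws thus belong to $\mathcal M_d$.

Each leaf now governs four Poisson counts instead of two. This doubles the bound (10), which remains at most $\delta_0^2$. We apply Lemma 4 as before, with $\Phi_i$ reading the final path in the first stratum of pair $i$. Here $\sigma=\bar phN^2/4$ and $J\bar p\ge1/6$, so the worst-case risk is at least $hN^2/96$. This proves the first claim.

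For the second claim, we may assume $r_n\le1$. On $\mathcal M_d$, the bound (4) is at most

$$10r_n+8mMe^{-s/4},\qquad s=\frac{n}{Mm^{5/2}}.$$

If $s\ge32\log M$, the last term is at most $8M^{-2}e^{-s/8}$. This is $O(r_n)$, because $r_n\ge m^{-5/4}s^{-1/2}$. If $M=m$, then $K\ge m$ gives $s\ge\sqrt m/r_n^2$. The last term is then at most $8m^2e^{-\sqrt m/8}e^{-1/(8r_n^2)}$, which is also $O(r_n)$. □

## 7 Conclusions and perspectives

The consistency theorem of [7] has been strengthened to a finite-sample bound, valid without uniqueness or nondegeneracy of the solution. For a known cost and equally distributed covariates, the bound is minimax up to a universal constant, in the worst case over costs. This holds jointly in the sample size, the number of strata and both numbers of modalities. The finer scale enters the required sample size linearly, and the coarser one cubically. For the estimated cost, the same rate is minimax under the conditions of Theorem 3.

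Our lower bounds use a cost, or a distance, built for the purpose. Structured choices such as the Hamming distance may allow a faster rate, and the estimated cost with fewer than $4m$ strata is not covered by Theorem 3. Another direction is the regularized model R-JOINT of [7]. It shares information between neighboring strata, and one may ask under which regularity assumptions this reduces the factor $K$. Entropic regularization [4, 5] raises a similar question for the factor $m^3$, with a different target plan.
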